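\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\iA}{\boldsymbol{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Continuous AE regularity of interval matrices is decidable for three existential entries and undecidable for four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let every interval entry of a square interval matrix be marked as universal or existential. The matrix is AE regular if each realization of the universal entries can be completed to a nonsingular matrix. We ask whether the completion can be made to depend continuously on the universal entries. For rational data, with no limit on the order of the matrix or on the number of universal entries, we prove that this question is decidable for at most three existential entries and undecidable for four. The negative result holds even if the matrix is known to be AE regular. With four existential entries it extends to continuous solvability of interval linear systems and to continuous stabilization. With an unrestricted number of them it extends to inverse nonnegativity. We also show that the question is decidable when the existential entries lie in two rows or in two columns, and undecidable when they may occupy one row and one column.
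\end{abstract}

\textbf{Keywords:}\textit{ Interval matrix, AE regularity, quantified systems, continuous selection, undecidability.}

\section{Introduction}

Regularity of an interval matrix guarantees that every realization of a linear system has a solution, and that this solution varies continuously with the data. It has many finite characterizations \cite{Roh}, although testing it is co-NP-hard \cite{PolRoh}. In systems with $\forall\exists$ quantification \cite{Hla15,Sha}, some coefficients are disturbances and the others are controls that respond to them. For such systems Hlad\'{\i}k \cite{Hla17} introduced AE regularity and asked how to characterize it. AE regularity keeps the first guarantee of regularity but loses the second. In this paper we determine for how many controls the second guarantee can be tested by an algorithm.

Let $\iA=\iA^\forall+\iA^\exists$ be an $n\times n$ interval matrix with rational endpoints. Each entry of positive radius is either \emph{universal} or \emph{existential}, and all entries vary independently. We collect the universal entries in a vector $u$ and the existential ones in a vector $v$. These range over boxes $U$ and $V$, and the corresponding realization is denoted by $A(u,v)$. Thus $\iA$ is \emph{AE regular} if for each $u\in U$ some $v\in V$ makes $A(u,v)$ nonsingular. A \emph{rule} is a continuous map $s\colon U\to V$. We write $\varrho$ for the spectral radius, $e_1$ for the first unit vector, and $a_+=\max(a,0)$.

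\begin{definition}
The matrix $\iA$ is \emph{continuously AE regular} if there is a rule $s$ such that $A(u,s(u))$ is nonsingular for all $u\in U$. For $b\in\Q^n$, the system $\iA x=b$ is \emph{continuously AE solvable} if there is a continuous map $x\colon U\to\R^n$ such that
$$\forall u\in U\ \exists v\in V:\ A(u,v)\,x(u)=b.$$
\end{definition}

Without existential entries the first notion is ordinary regularity, and it always implies the second one for every $b$. If $x$ is allowed to be discontinuous, the second notion becomes AE solvability. If $x$ has to be constant, it becomes the existence of an AE solution. The latter is too much to expect from regularity: contrary to a remark in \cite{Hla17}, it fails already for $[1,2]^\forall x=1$. Continuity is a real restriction, too. The matrix
$$\begin{pmatrix}[-2,2]^\forall&[-1,1]^\exists\\1&1\end{pmatrix}$$
is AE regular, but its determinant $u-s(u)$ changes sign for every rule $s$.

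Our main result is the following.

\begin{theorem}\label{thmMain}
Continuous AE regularity is decidable for interval matrices with at most three existential entries. It is undecidable for interval matrices with four existential entries, even if they are known to be AE regular.
\end{theorem}

In both parts the order of the matrix and the number of universal entries are arbitrary. So from four existential entries on, there is no characterization by a computable finite list of determinants, linear programs or first-order conditions over the reals. This contrasts with the classical problems of interval linear algebra surveyed in \cite{HorHlaCer}, such as regularity and solvability, which are often hard but are decidable by Tarski's theorem \cite{Tar}. The cause is not that rules might be wild.

\begin{proposition}\label{propPoly}
If $\iA$ is continuously AE regular, then the rule can be chosen as a polynomial map with rational coefficients. Hence continuous AE regularity is recursively enumerable.
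\end{proposition}

\begin{proof}
By compactness, nonsingularity survives uniformly small changes of the rule. Contract the rule slightly towards the midpoint of $V$ and apply the Weierstrass approximation theorem. Any given polynomial map can be checked by Tarski's algorithm.
\end{proof}

Continuous dependence on parameters is well understood for convex constraints. Fefferman and Koll\'ar \cite{FefKol} treat linear equations with polynomial coefficients. Bliman \cite{Bli} shows that a strict linear matrix inequality depending continuously on a parameter from a compact set has a polynomial solution as soon as it is solvable pointwise. On the negative side, \v{C}adek, Kr\v{c}\'al, Matou\v{s}ek, Vok\v{r}\'{\i}nek and Wagner \cite{Cad} prove that extendability of maps into the sphere $S^2$ is undecidable. Franek and Kr\v{c}\'al \cite{FraKrc} deduce the same for robust satisfiability of nonlinear systems, which is the closest earlier result that we know. Their inputs are arbitrary piecewise linear or polynomial maps. In our problem the domain is a box, there is a single determinant, and each parameter occurs in just one entry.

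Section~\ref{sComplex} shows how to encode a simplicial complex under these restrictions. In Section~\ref{sFour} we use four existential entries to simulate a plane with two punctures, and thereby equations in a free group. In Section~\ref{sThree} we show that three entries can produce only one puncture, which leads to an algorithm. Section~\ref{sSpecial} deals with special classes.

\section{From simplicial complexes to interval matrices}\label{sComplex}

A \emph{scheme} is a sequence of polynomials
$$\xi_1=1,\qquad \xi_j=\sum_{l<j}\mu_{jl}\,\xi_l\quad(j\geq2),$$
in which each coefficient $\mu_{jl}$ is a rational number or a variable, and no variable is used twice. The first lemma is a version of Valiant's determinant construction \cite{Val}.

\begin{lemma}\label{lmMatrix}
Let $G(u,v)$ be a member of a scheme whose variables range over rational boxes $U$ and $V$. One can compute a rational $\eta>0$ and an interval matrix with realizations $A(u,v)$, whose interval entries are these variables up to sign, such that the following holds.
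\begin{enumerate}[(a)]
\item $\det A(u,v)=\eta G(u,v)$. If $(u,v)\in U\times V$ and $G(u,v)>0$, then $\varrho(I-A(u,v))<1$.
\item For any real $u,v$, if $A(u,v)x=e_1$, then $\eta G(u,v)x_1=1$, and $\xi_j(u,v)=x_j/x_1$ for every member $\xi_j$ of the scheme.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\eta$ with $\eta|G|\le1$ on $U\times V$ and append $\xi_d=1-\eta G$ to the scheme. For each nonzero $\mu_{jl}$, join node $l$ to node $j$ by a new directed path of $j-l$ arcs. One arc of this path, which we may choose freely, has weight $\mu_{jl}$, and the others have weight~$1$. The weight of a path is the product of the weights of its arcs, so the paths from $1$ to $j$ have total weight $\xi_j$.

Identify node $d$ with node $1$. Let $M_{jl}$ be the weight of the arc $l\to j$ in the resulting digraph, and put $A=I-M$. All cycles pass through node $1$ and have length $d-1$, and their total weight is $1-\eta G$. Therefore
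$$\det(\lambda I-M)=\lambda^{n}-(1-\eta G)\lambda^{n-d+1},$$
which gives (a). In the system $Ax=e_1$, the rows other than the first one give $x_j=\xi_jx_1$ successively. The first row then reads $x_1-(1-\eta G)x_1=1$.
\end{proof}

A \emph{constraint complex} consists of a finite simplicial complex $X$, a rational box $V\subset\R^k$ containing $0$, a scheme in the variables $v_1,\dots,v_k$, and a polynomial $h_i(v)$ for each vertex $i$ of $X$. Each $h_i$ is required to be a rational linear combination of members of the scheme. Simplices are always closed. A \emph{strong solution} is a continuous map $g\colon X\to V$ such that $h_i(g(p))\ge2$ whenever $p$ lies in a simplex having $i$ as a vertex.

The next lemma replaces $X$ by a box. A bilinear penalty removes all restrictions at those points of the box that do not represent points of $X$.

\begin{lemma}\label{lmBox}
From a constraint complex one can compute a box $U=[0,1]^{2N}$ and a member $G(u,v)$ of an extension of the scheme with the following properties.
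\begin{enumerate}[(a)]
\item If there is a strong solution, then there is a rule $s$ with $G(u,s(u))\geq\frac12$ on $U$.
\item We have $G(0,v)=1$. There is a continuous map $\iota\colon X\to U$ such that, whenever $p$ lies in a simplex $\tau$ and $v\in\R^k$ satisfies $G(\iota(p),v)>0$, some vertex $i$ of $\tau$ has $h_i(v)>0$.
\item Let $V_0\subseteq V$. Suppose that for each simplex some $v\in V_0$ satisfies $h_i(v)\ge2$ at all its vertices $i$. Then for each $u\in U$ some $v\in V_0$ satisfies $G(u,v)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pass to the barycentric subdivision, and give the barycenter of each simplex the polynomial of one of its vertices. A new simplex contained in an old simplex $\tau$ carries only polynomials of vertices of $\tau$. So the hypotheses of (a) and (c) pass to the subdivision, and the conclusion of (b) passes back. We may therefore assume that every set of pairwise adjacent vertices spans a simplex.

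Let the vertices be $1,\dots,N$, and regard $X$ as a union of faces of the standard simplex in $\R^N$. Write $j\nsim i$ if $j\ne i$ and $j$ is not adjacent to $i$. Let $B\ge1$ be a rational upper bound for all $|h_i-1|$ on $V$, and put $\theta=1/(2NB)$ and $K=NB/\theta$. For $u=(y,z)\in[0,1]^N\times[0,1]^N$ define
$$
\pi_i(z)=1-z_i+\sum_{j\nsim i}z_j\ \geq 0,\qquad
G(u,v)=1+\sum_{i=1}^N y_i\bigl(h_i(v)-1+K\pi_i(z)\bigr).
$$
We extend the scheme first by the $z_i$, then by the $N$ expressions in parentheses, and finally by $G$. Each new variable is used once.

Put $\bar y=\max_i y_i$ and $S(y)=\{i: y_i>\theta\bar y\}$. For $v\in V$ we have three estimates.
\begin{enumerate}[1.]
\item In all cases $G\ge1-NB\bar y$.
\item If $y\neq0$ and $S(y)$ does not span a simplex, then it contains some $i\nsim j$. Hence $y_i\pi_i+y_j\pi_j\ge y_iz_j+y_j(1-z_j)\geq\theta\bar y$, and $G\ge1-NB\bar y+K\theta\bar y=1$.
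\item If $y\ne0$ and $h_i(v)\ge2$ for all $i\in S(y)$, then $G\ge1+\bar y-NB\theta\bar y\ge1$.
\end{enumerate}
Part (c) follows at once.

(a) Extend the strong solution $g$ to a continuous map from the whole standard simplex to $V$ by Tietze's theorem. For $y\neq0$ let $p(y)$ be the vector with entries $(y_i-\theta\bar y)_+$, normalized to have sum $1$. Its support is $S(y)$. Put
$$s(y,z)=\min(1,\bar y/\theta)\,g(p(y))\quad(y\ne0),\qquad s(0,z)=0.$$
This is a continuous map into $V$. If $\bar y\le\theta$, the first estimate gives $G\ge\frac12$. Otherwise the second or the third estimate applies.

(b) Define $\iota(p)=(y,z)$ by $y_i=\min(1,(2Np_i-1)_+)$ and $z_i=\min(1,2Np_i)$. If $y_i>0$, then $i$ is a vertex of $\tau$, $z_i=1$, and $z_j=0$ for all $j\nsim i$. Thus $\pi_i(z)=0$. Some $p_i$ is at least $1/N$, so $\sum_i y_i\ge1$. It follows that $G(\iota(p),v)\le\sum_i y_ih_i(v)$, which proves the claim.
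\end{proof}

\section{Four existential entries}\label{sFour}

Let $\mathbb F$ be the free group on $\alpha,\beta$, and let $|g|_\alpha$ and $|g|_\beta$ be the exponent sums of $g\in\mathbb F$. A \emph{word system} is a finite list of conditions
$$W=1\ \ (\text{type }*),\qquad |W|_\alpha=0\ \ (\text{type }a),\qquad |W|_\beta=0\ \ (\text{type }b),$$
where each $W$ is a nonempty word in $\alpha$, $\beta$, unknown elements of $\mathbb F$, and their inverses. Solvability of such systems is undecidable. The idea is due to B\"uchi and Senger \cite{BucSen}, and the case of free groups is in Ciobanu and Garreta \cite[Section~3]{CioGar}. We include the short argument.

\begin{lemma}\label{lmWords}
From an integer polynomial $P$ one can compute a word system that is solvable if and only if $P$ has an integer zero.
\end{lemma}

\begin{proof}
Rewrite $P=0$ as a system of equations of the forms $x=1$, $x+y=z$ and $xy=z$. Recall that the centralizer of an element of a free basis is generated by that element. For each integer unknown $x$ take an unknown $g_x$ that commutes with $\alpha$, so that $g_x=\alpha^x$. The first two forms become $g_x=\alpha$ and $g_xg_y=g_z$. For $xy=z$, take new unknowns $g$ commuting with $\alpha\beta$ and $g'$ commuting with $g_x\beta$. This means that $g=(\alpha\beta)^j$ and $g'=(\alpha^x\beta)^l$ for some integers $j,l$. The conditions
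$$|gg_y^{-1}|_\alpha=0,\qquad |g'g^{-1}|_\beta=0,\qquad |g'g_z^{-1}|_\alpha=0$$
now say that $j=y$, $l=j$ and $xl=z$.
\end{proof}

\subsection{A twice punctured plane}

Consider the polynomials
$$t=v_1,\quad q_1=v_2(t+1),\quad q_2=v_3(t-1),\quad w=q_1-q_2,\quad m=q_1+q_2,\quad r=v_4w.$$
Together with $1$ and $t\pm1$ they form a scheme. Define $\varphi\colon\R^4\to\R^2$ by $\varphi(v)=(t,w)$, and put $a=(-1,0)$ and $b=(1,0)$. For all $v\in\R^4$ we have
\begin{equation}\label{eqForce}
m=tw\ \text{ if } t=\pm1,\qquad\quad m+r=0\ \text{ if }\varphi(v)\in\{a,b\}.
\end{equation}
The map $\varphi$ has the right inverse
$$\sigma(t,w)=\Bigl(t,\ \frac{w+(t-1)(t^2-1)}2,\ \frac{w+(t+1)(t^2-1)}2,\ w-t\Bigr),$$
and substitution of $v=\sigma(t,w)$ gives
\begin{equation}\label{eqSigma}
m=tw+(t^2-1)^2,\qquad m+r=(t^2-1)^2+w^2.
\end{equation}
So the inequality $m+r>0$ removes exactly the points $a$ and $b$ from the plane.

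For $c\in\{-2,0,2\}$ let $\gamma_c$ be the arc $w=(t+c)(4-t^2)$, $-2\le t\le2$, oriented from $(-2,0)$ to $(2,0)$. The three arcs meet only at their ends. Denote their union by $\Theta$. The closed disc $D_a$ between $\gamma_2$ and $\gamma_0$ has $a$ in its interior, and the closed disc $D_b$ between $\gamma_0$ and $\gamma_{-2}$ has $b$ in its interior. Thus $\Theta$ is a deformation retract of $\R^2\setminus\{a,b\}$. We identify their fundamental group at $(-2,0)$ with $\mathbb F$ by putting $\alpha=\gamma_2\gamma_0^{-1}$ and $\beta=\gamma_0\gamma_{-2}^{-1}$.

We use eight labels $\lambda$. Each has a polynomial $h_\lambda$, a forbidden set $F_\lambda\subset\R^2$ and a compact target set $C_\lambda\subset\R^2$.
\begin{center}
\begin{tabular}{llll}
\toprule
$\lambda$&$h_\lambda$&$F_\lambda$&$C_\lambda$\\
\midrule
$L$&$-1-t$&$\{t\ge-1\}$&$\{(-2,0)\}$\\
$R$&$t-1$&$\{t\le1\}$&$\{(2,0)\}$\\
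$c\in\{-2,0,2\}$&$m+cw$&$\{t=\pm1,\ (t+c)w\le0\}$&$\gamma_c$\\
$*$&$m+r$&$\{a,b\}$&$\Theta$\\
$a$&$m+r+\varepsilon(1+t)$&$\{a\}$&$\Theta\cup D_b$\\
$b$&$m+r+\varepsilon(1-t)$&$\{b\}$&$\Theta\cup D_a$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lmLabels}
For a sufficiently small rational $\varepsilon>0$ and every label $\lambda$, we have $h_\lambda(v)\le0$ whenever $\varphi(v)\in F_\lambda$, and $h_\lambda\circ\sigma>0$ on $C_\lambda$.
\end{lemma}

\begin{proof}
Both claims are clear for $L$ and $R$. For the other labels the first claim follows from \eqref{eqForce}, and for the second one we use \eqref{eqSigma}. On $\gamma_c$ we have
$$h_c\circ\sigma=(t^2-1)^2+(t+c)^2(4-t^2)>0.$$
The function $h_*\circ\sigma$ is positive except at $a$ and $b$, where it vanishes. Hence $h_a\circ\sigma>0$ for $t\geq0$. On the compact set $C_a\cap\{t\le0\}$ the function $h_*\circ\sigma$ has a positive minimum, and any smaller $\varepsilon$ works. The label $b$ is symmetric.
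\end{proof}

Fix such an $\varepsilon$, and multiply all $h_\lambda$ by a positive integer so that $h_\lambda\circ\sigma\ge2$ on $C_\lambda$. Fix also a rational box $V\subset\R^4$ containing $0$ and $\sigma(D_a\cup D_b)$. None of these choices depends on the input.

The labels $*,a,b$ match the three types of conditions. For each such $\lambda$, a loop in $\R^2\setminus\{a,b\}$ is null-homotopic in $\R^2\setminus F_\lambda$ exactly when its class in $\mathbb F$ satisfies the condition of type $\lambda$. For a loop in $\Theta$, this is also equivalent to being null-homotopic in $C_\lambda$.

\subsection{The reduction}

\begin{theorem}\label{thmFour}
From an integer polynomial $P$ one can compute an interval matrix $\iA$ with four existential entries such that the following are equivalent:
\begin{enumerate}[(i)]
\item $P$ has an integer zero;
\item there is a rule $s$ with $\varrho(I-A(u,s(u)))<1$ for all $u\in U$;
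\item $\iA$ is continuously AE regular;
\item $\iA x=e_1$ is continuously AE solvable.
\end{enumerate}
The equivalence remains true if the existential entries may take arbitrary real values. Moreover, there are two points of $V$ such that, for every $u\in U$, at least one of them satisfies $\varrho(I-A(u,v))<1$. In particular, $\iA$ is AE regular.
\end{theorem}

\begin{proof}
Take the word system from Lemma~\ref{lmWords}. We first build a labelled graph $Y$. It has two vertices $L$ and $R$, labelled by their names. For each $c\in\{-2,0,2\}$ they are joined by a path $\Gamma_c$ of three edges, whose inner vertices have label $c$. For each unknown there is a cycle of three edges through $L$, whose other two vertices have label $*$. Reading $\alpha$ as $\Gamma_2\Gamma_0^{-1}$, $\beta$ as $\Gamma_0\Gamma_{-2}^{-1}$ and each unknown as its cycle, we turn every word into a closed walk at $L$.

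For each condition, of type $\lambda$ and with walk $i_0,i_1,\dots,i_\ell=i_0$, add new vertices $j_0,\dots,j_{\ell-1}$ and $o$, all with label $\lambda$. Add the triangles
$$\{i_k,i_{k+1},j_k\},\qquad\{i_{k+1},j_k,j_{k+1}\},\qquad\{j_k,j_{k+1},o\}\qquad(k\bmod\ell).$$
They attach a disc along the walk. The first two families form its outer annulus and the third one forms its inner disc. Let $X$ be the resulting complex, and give each vertex the polynomial of its label. Lemma~\ref{lmBox} produces a polynomial $G$, and Lemma~\ref{lmMatrix} produces the matrix $\iA$.

No simplex contains both $L$ and $R$. The point $(-2,0)$ lies in every $C_\lambda$ with $\lambda\ne R$, and $(2,0)$ lies in every $C_\lambda$ with $\lambda\ne L$. So Lemma~\ref{lmBox}(c) applies to $V_0=\{\sigma(-2,0),\sigma(2,0)\}$. Together with Lemma~\ref{lmMatrix}(a), this proves the assertion about two points.

``(i)$\Rightarrow$(ii).'' Given a solution of the word system, we define $f\colon X\to D_a\cup D_b$. Put $f(L)=(-2,0)$ and $f(R)=(2,0)$, and let $f$ be constant on the edges of $Y$ incident to $L$ or $R$. Let the middle edge of $\Gamma_c$ run through $\gamma_c$. Let the middle edge of the cycle of an unknown run through a loop in $\Theta$ representing its value. Extend $f$ over each annulus by means of the simplicial retraction $j_k\mapsto i_k$. If the condition has type $\lambda$, the boundary of the inner disc is now mapped to a loop that is null-homotopic in $C_\lambda$. Extend $f$ over this disc with values in $C_\lambda$.

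Since $\Theta\subseteq C_*\cap C_a\cap C_b$, every simplex is mapped into the target set of each of its vertices. Hence $\sigma\circ f$ is a strong solution, and (ii) follows from Lemmas~\ref{lmBox}(a) and~\ref{lmMatrix}(a).

``(ii)$\Rightarrow$(iii)$\Rightarrow$(iv).'' The matrices in (ii) are nonsingular, and we may take $x(u)=A(u,s(u))^{-1}e_1$.

``(iv)$\Rightarrow$(i).'' Let $x(u)$ be continuous, and for each $u$ choose any $v(u)\in\R^4$ with $A(u,v(u))x(u)=e_1$. By Lemma~\ref{lmMatrix}(b), both $G(u,v(u))$ and $\varphi(v(u))$ are continuous in $u$. The former never vanishes and equals $1$ at $u=0$, so it is positive. Define the continuous map
$$f\colon X\to\R^2,\qquad f(p)=\varphi\bigl(v(\iota(p))\bigr).$$
By Lemmas~\ref{lmBox}(b) and~\ref{lmLabels}, the image of each simplex avoids the intersection of the forbidden sets of its vertices.

In particular, $f(Y)$ avoids $a$ and $b$, while $f(L)\in\{t<-1\}$ and $f(R)\in\{t>1\}$. Join $f(L)$ to $(-2,0)$ and $f(R)$ to $(2,0)$ by segments. Then $f$ induces a homomorphism $f_\#\colon\pi_1(Y,L)\to\mathbb F$.

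As $F_c\subseteq F_L\cap F_R$, the path $f(\Gamma_c)$ and both segments avoid $F_c$, and so does $\gamma_c$. The set $F_c$ consists of two disjoint vertical rays starting at $a$ and $b$, so its complement is simply connected. Therefore $f(\Gamma_c)$, prolonged by the segments, is homotopic to $\gamma_c$ in $\R^2\setminus\{a,b\}$ with fixed ends. It follows that $f_\#$ sends the walks of $\alpha$ and $\beta$ to $\alpha$ and $\beta$.

Assign to each unknown the $f_\#$-image of its cycle. The disc of a condition of type $\lambda$ is mapped into $\R^2\setminus F_\lambda$, because the forbidden sets of all its vertices contain $F_\lambda$. So every condition is satisfied, and $P$ has an integer zero.

The last implication did not use $v(u)\in V$. This proves the statement on arbitrary real values.
\end{proof}

By Matiyasevich's theorem \cite{Mat}, the existence of an integer zero is undecidable, and in fact complete among recursively enumerable problems. This proves the second part of Theorem~\ref{thmMain}, and also the undecidability of continuous AE solvability.

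\begin{corollary}
For four existential entries, continuous AE regularity is complete among recursively enumerable problems. No computable function of the input bounds the least degree of a polynomial rule in Proposition~\ref{propPoly}.
\end{corollary}

\begin{proof}
The first claim follows from Proposition~\ref{propPoly} and Theorem~\ref{thmFour}. The existence of a suitable polynomial rule of a given degree is a first-order sentence over the reals, so a computable bound would make the problem decidable.
\end{proof}

\section{Three existential entries}\label{sThree}

Since $U$ is connected, $\iA$ is continuously AE regular if and only if one of the polynomials $f=\pm\det A(u,v)$ is positive along some rule. We first study the sets $\{v\in V: f(u,v)>0\}$ for a fixed $u$.

Call a space \emph{admissible} if all its fundamental groups are abelian and every map into it from a sphere of dimension at least $2$ is null-homotopic. The space may be empty or disconnected. Note that a space is admissible if each of its compact subsets can be deformed into an admissible subspace.

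\begin{lemma}\label{lmPlanar}
Let $Z\subset\R^2$ be a convex polygon and let $N\subseteq Z$ be closed and semialgebraic. If at most one component of $N$ is disjoint from $\partial Z$, then $Z\setminus N$ is admissible.
\end{lemma}

\begin{proof}
A small homothety deforms any compact subset of $Z\setminus N$ into $O=\operatorname{int}Z\setminus N$. The components of an open planar set are aspherical and have free fundamental groups. The complement of $O$ in the sphere has at most two components, so $H_1(O)$ has rank at most one by Alexander duality. Thus the fundamental groups of $O$ are cyclic.
\end{proof}

\begin{lemma}\label{lmThree}
If $f(x,y,z)$ is affine in each variable separately, then the set $\{f>0\}\cap[0,1]^3$ is admissible.
\end{lemma}

\begin{proof}
Write $f=(1-z)f_0(x,y)+zf_1(x,y)$ and put $N=\{f_0\le0,\ f_1\le0\}\subseteq\R^2$. Our set projects onto $[0,1]^2\setminus N$. The projection has convex fibers and the continuous right inverse given by $z=(f_1)_+/((f_0)_++(f_1)_+)$. So it is a homotopy equivalence. A component of $N\cap[0,1]^2$ that misses the boundary of the square is a compact component of $N$. By Lemma~\ref{lmPlanar} it suffices to show that $N$ has at most one compact component.

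Write $f_i=a_i(x)+b_i(x)y$ with affine $a_i,b_i$, and put $D=a_0b_1-a_1b_0$. The vertical slices of $N$ are convex, so distinct components of $N$ have disjoint projections to the $x$-axis. Let $J$ be the projection of a compact component. The slices over $J$ are nonempty and bounded, whence $b_0b_1<0$ on $J$ and on an open interval around it.

Suppose that $b_0>0>b_1$ there; the other case only changes the sign of $D$. The slice over $x$ is then $[-a_1/b_1,-a_0/b_0]$. Its endpoints are continuous in $x$, and it is nonempty exactly when $D(x)\ge0$. Since the component does not extend beyond $J$, the polynomial $D$ is nonnegative on $J$ and negative immediately to the left and to the right of $J$. Hence $D\not\equiv0$, and $D$ has at least two roots in $J$, counted with multiplicity. As $\deg D\le2$, there is at most one such $J$.
\end{proof}

The algorithm uses obstruction theory. It follows the classical reduction of the extension problem for maps into a circle to linear Diophantine equations (see \cite[Lemma~2.4]{FraKrc}), but here the target varies with $u$.

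\begin{theorem}\label{thmAlg}
There is an algorithm with the following property. Given rational boxes $U,V$ and $f\in\Q[u,v]$ such that $\{v\in V:f(u,v)>0\}$ is admissible for every $u\in U$, it decides whether some rule $s$ satisfies $f(u,s(u))>0$ on $U$.
\end{theorem}

\begin{proof}
Put $E=\{(u,v)\in U\times V: f(u,v)>0\}$. We ask for a continuous section of the projection $E\to U$.

\emph{Step 1: a finite model.} By Hardt's triviality theorem and the triangulation theorem \cite[Theorems 9.3.2 and 9.2.1]{BCR}, the box $U$ has a finite semialgebraic triangulation such that $E$ is a product over the relative interior of each simplex. For a simplex $\tau$ put $E_\tau=E\cap(\tau\times V)$. Triangulate $U\times V$ so that every $E_\tau$ is a union of relatively open simplices. All these data exist over the real algebraic numbers, and their correctness is a first-order statement. So they can be found by exhaustive search and Tarski's algorithm.

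In the barycentric subdivision, let $K_\tau$ be the subcomplex spanned by the barycenters of the open simplices contained in $E_\tau$. Shrinking the weights of all other barycenters to zero shows that $K_\tau$ is a deformation retract of $E_\tau$. If $\tau'$ is a face of $\tau$, then $K_{\tau'}\subseteq K_\tau$.

Identify $\tau$ with a unit ball. As $E_\tau$ is open in $\tau\times V$, the maps $(u,v)\mapsto(\lambda u,v)$ with $\lambda\leq1$ close to $1$ deform any compact subset of $E_\tau$ into the part over the interior of $\tau$. That part is the product of an open ball and a fiber. Hence $E_\tau$ is admissible.

\emph{Step 2: straightening.} We claim that a continuous map $g=(g_1,g_2)\colon\tau\to E_\tau$ that is a section over $\partial\tau$ is homotopic in $E_\tau$, relative to $\partial\tau$, to a section over $\tau$.

Choose $0<\kappa<1$ such that $(\lambda g_1(p),g_2(p))\in E_\tau$ for all $p\in\tau$ and $\lambda\in[\kappa,1]$. For these $\lambda$ put
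$$
g^\lambda(p)=\begin{cases}
\bigl(\lambda g_1(p/\lambda),\,g_2(p/\lambda)\bigr)&\text{if }|p|\le\lambda,\\
\bigl(p,\,g_2(p/|p|)\bigr)&\text{if }|p|\ge\lambda.
\end{cases}
$$
This is a homotopy in $E_\tau$ relative to $\partial\tau$, and $g^1=g$. The map $g^\kappa$ is a section for $|p|\geq\kappa$, and it sends the ball $\kappa\tau$ into the part of $E$ over $\kappa\tau$. This part is a product of $\kappa\tau$ and a fiber. In the product coordinates, move the first component linearly to the identity. The points with $|p|=\kappa$ stay fixed, and the claim follows.

\emph{Step 3: the criterion.} Order the vertices of the triangulation of $U$. We show that a section exists if and only if one can choose
\begin{itemize}
\item a vertex $x_i$ of $K_i$ for each vertex $i$,
\item an integer $1$-chain $c_{ij}$ in the component of $K_{ij}$ containing $x_i$ for each edge $i<j$,
\item an integer $2$-chain $c_{ijk}$ in $K_{ijk}$ for each triangle $i<j<k$,
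\end{itemize}
such that
\begin{equation}\label{eqChains}
\partial c_{ij}=x_j-x_i,\qquad \partial c_{ijk}=c_{ij}+c_{jk}-c_{ik}.
\end{equation}
There are finitely many choices of the $x_i$. For each of them \eqref{eqChains} is a system of linear equations over the integers. So the criterion is decidable.

``Only if.'' Join the value of the section at $i$ to a vertex $x_i$ of $K_i$ by a path in $E_i$. With these paths attached, the section over an edge $ij$ becomes a path from $x_i$ to $x_j$ in $E_{ij}$. It is homotopic with fixed ends to an edge path $c_{ij}$ in $K_{ij}$. The loop formed by these paths around a triangle is null-homotopic in $E_{ijk}$, hence in $K_{ijk}$. So it bounds a $2$-chain.

``If.'' The chain $c_{ij}$ lies in one component of $K_{ij}$, so it is homologous there to an edge path from $x_i$ to $x_j$. By Step~2 we replace these paths by homotopic sections over the edges. Over the boundary of a triangle $\tau$ we obtain a loop that is null-homologous in $E_\tau$ by \eqref{eqChains}. The fundamental groups of $E_\tau$ are abelian, so the loop is null-homotopic. By Step~2 the section extends over $\tau$. We continue by induction on the dimension. If $\dim\tau\ge3$, the section over $\partial\tau$ is null-homotopic in $E_\tau$ by admissibility, and Step~2 extends it again.
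\end{proof}

The determinant is affine in each entry. After rescaling $V$ and adding dummy variables if necessary, Lemma~\ref{lmThree} shows that Theorem~\ref{thmAlg} applies to $f=\pm\det A(u,v)$ whenever there are at most three existential entries. This completes the proof of Theorem~\ref{thmMain}.

\section{Special classes}\label{sSpecial}

For a class $\mathcal P$ of matrices, a \emph{$\mathcal P$-rule} is a rule $s$ with $A(u,s(u))\in\mathcal P$ for all $u\in U$. For M-matrices and H-matrices continuity costs nothing. The polynomial tests for AE M-matrices and AE H-matrices in \cite{Hla17} produce one choice of the existential entries that serves for all $u$. Other classes behave differently.

\subsection{Stable matrices}

\begin{theorem}\label{thmStable}
Let $\mathcal P$ be any class of nonsingular matrices that contains every $A$ with $\varrho(I-A)<1$. The existence of a $\mathcal P$-rule is undecidable for interval matrices with four existential entries, even if each $u\in U$ is known to admit some $v\in V$ with $A(u,v)\in\mathcal P$. The same holds for the classes of Hurwitz stable and of Schur stable matrices.
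\end{theorem}

\begin{proof}
For the matrices in Theorem~\ref{thmFour}, the existence of a $\mathcal P$-rule follows from (ii) and implies (iii). For Hurwitz stability, take for $\mathcal P$ the matrices with spectrum in the open right half-plane and pass to $-\iA$. For Schur stability, take $\mathcal P=\{A:\varrho(I-A)<1\}$ and pass to $I-\iA$.
\end{proof}

In control theory a rule is called a gain schedule \cite{RugSha}. Thus no algorithm decides whether four scalar feedback gains can be scheduled continuously so that an interval plant is stable at every frozen value of its parameters. By Theorem~\ref{thmFour}, this is true both for bounded and for unbounded gains.

\subsection{Inverse nonnegative matrices}

No simple characterization of AE inverse nonnegativity was found in \cite{Hla17}. The continuous version has no effective characterization at all.

\begin{theorem}
Let $\mathcal P$ be the class of inverse nonnegative matrices, and let the number of existential entries be unrestricted. The existence of a $\mathcal P$-rule is undecidable, even if each $u\in U$ is known to admit some $v\in V$ with $A(u,v)\in\mathcal P$.
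\end{theorem}

\begin{proof}
Take $G$, $U$ and $V$ from the proof of Theorem~\ref{thmFour}. If $P$ has an integer zero, then some rule satisfies $G\ge\frac12$. Otherwise no rule satisfies $G>0$. In both cases every $u$ admits some $v$ with $G\geq1$.

\emph{Step 1: evaluating $G$.} As in \cite{AAM}, we evaluate $G$ on $U\times V$ using only rational affine operations and reciprocals of positive quantities. Indeed, products reduce to squares. After scaling to $|a|\le\frac12$, the square $a^2$ is obtained from $\frac1{1+a}+\frac1{1-a}=\frac2{1-a^2}$.

Introduce a variable for each input and each intermediate value. For $a>0$, the relation $a'=1/a$ is expressed by two further positive variables $x_i=(1+a)/2$ and $x_j=(1+a')/2$ with
\begin{equation}\label{eqRecip}
1/x_i+1/x_j=2.
\end{equation}
Shift the remaining variables to make them positive. The inputs keep their shifted intervals, and every other variable gets a positive rational interval containing its range. Finally, require the value of $G$ to be at least $\frac12$. We obtain a system $S$ in variables $x_1,\dots,x_d$, consisting of linear inequalities and equations \eqref{eqRecip}. Its solutions correspond bijectively and continuously to the points of $U\times V$ with $G\ge\frac12$.

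\emph{Step 2: a relaxation.} For $x>0$ we have $1/x=\sup_{c\in\Q}(2c-c^2x)$. So the inequality ``$\le$'' in \eqref{eqRecip} amounts to countably many rational linear inequalities. List them, together with the linear inequalities of $S$, as $\ell_1\ge0,\ell_2\ge0,\dots$

Let $C$ be a rational upper bound for all $x_i$. Add variables $\bar x_i$ and $y_i$ whose intervals are the ranges of $C-x_i$ and $1/x_i$. Wherever $x_i$ has a negative coefficient in some $\ell_k$, replace it by $C-\bar x_i$. Then only the constant terms of the $\ell_k$ can be negative. Let $S_\nu$ be the system
\begin{gather*}
\ell_k\ge0\ \ (k\le\nu),\qquad x_i+\bar x_i\ge C,\quad x_iy_i\ge1\ \ (i\leq d),\\
y_i+y_j\ge2\ \text{ for each equation \eqref{eqRecip}},\qquad
\sum_{i=1}^d(x_i+\bar x_i+x_iy_i)<d(C+1)+\frac1\nu.
\end{gather*}
Every solution of $S$ solves $S_\nu$ with $\bar x_i=C-x_i$ and $y_i=1/x_i$. If we replace ``$<$'' by ``$\le$'', the solution sets form a decreasing sequence of compact sets whose intersection consists of exactly these points. Hence for some $\nu$ all solutions of $S_\nu$ have $G(u,v)>0$. We find such a $\nu$ by Tarski's algorithm.

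\emph{Step 3: the matrix.} Let $N\ge0$ be nilpotent, $T=(I-N)^{-1}\geq0$, and $\delta=\omega-c^TTb$. The matrix $A$ below is nonsingular exactly when $\delta\ne0$, and then
$$
A=\begin{pmatrix}\omega&-c^T\\-b&I-N\end{pmatrix},\qquad
A^{-1}=\frac1\delta\begin{pmatrix}1&c^TT\\Tb&\delta T+Tbc^TT\end{pmatrix}.
$$
So $A$ is inverse nonnegative if and only if $\delta>0$, $Tb\ge0$ and $c^TT\ge0$.

We describe $N$ by an acyclic digraph, where $N_{jl}$ is the weight of the arc $l\to j$. For each $i$ take three nodes $X_i,\bar X_i,Y_i$ with $b$-entries $x_i,\bar x_i,0$ and $c$-entries $1,1,1$, and an arc $X_i\to Y_i$ of weight $y_i$. At these nodes $Tb$ has the entries $x_i,\bar x_i,x_iy_i$, and $c^TT$ has the entries $1+y_i,1,1$.

For each inequality in the first line of $S_\nu$, written in the form $\ell\geq0$, add a node with $c$-entry $0$ and no outgoing arcs. Its $b$-entry is the constant term of $\ell$, and its incoming arcs carry the other coefficients, which are nonnegative. At this node $Tb$ equals $\ell$ and $c^TT$ vanishes. For each inequality $y_i+y_j\ge2$ add a node with $b$-entry $0$, $c$-entry $-4$, no incoming arcs, and arcs of weight $1$ to $X_i$ and $X_j$. At this node $c^TT$ equals $y_i+y_j-2$ and $Tb$ vanishes. The new nodes leave all other entries of $Tb$ and $c^TT$ unchanged.

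Put $\omega=d(C+1)+1/\nu$. Since $c^TTb=\sum_i(x_i+\bar x_i+x_iy_i)$, the matrix $A$ is inverse nonnegative exactly when $S_\nu$ holds. Each variable occurs in one entry. Declare the variables representing $u$ universal and all others existential. A rule with $G\ge\frac12$ gives a $\mathcal P$-rule, and a $\mathcal P$-rule gives a rule with $G>0$. Likewise, each $u$ has an inverse nonnegative completion.
\end{proof}

\subsection{Position of the existential entries}

AE regularity is characterized in \cite{Hla17} when the existential entries lie in a single row or column. For the continuous version we can handle two parallel lines, but two crossing lines already lead to undecidability.

\begin{theorem}
Continuous AE regularity is decidable if all existential entries lie in two rows, or all lie in two columns.
\end{theorem}

\begin{proof}
Consider two rows $r_1,r_2$, and fix $u$ and a sign. Factoring out the span of the other rows, we get $\pm\det A(u,v)=\det(\Lambda r_1,\Lambda r_2)$ for a linear map $\Lambda\colon\R^n\to\R^2$. Here $\Lambda=0$ if the other rows are dependent. The vectors $\Lambda r_1$ and $\Lambda r_2$ range independently over polytopes $Z_1,Z_2\subset\R^2$.

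The affine surjection $V\to Z_1\times Z_2$ has convex fibers and a piecewise linear right inverse. Hence $\{v\in V:\pm\det A(u,v)>0\}$ is homotopy equivalent to
$$\{(z_1,z_2)\in Z_1\times Z_2:\det(z_1,z_2)>0\}.$$
The projection of this set to $z_1$ has convex fibers as well. On its image it has a continuous right inverse, obtained by averaging the vertices $\zeta$ of $Z_2$ with weights $\det(z_1,\zeta)_+$. The image is $Z_1$ minus the closed convex set $\{z:\det(z,\zeta)\le0\text{ for all }\zeta\in Z_2\}$. It is admissible by Lemma~\ref{lmPlanar}, or trivially if $\dim Z_1\le1$. Now apply Theorem~\ref{thmAlg}. Columns are handled by transposition.
\end{proof}

\begin{theorem}
Continuous AE regularity is undecidable for matrices with six existential entries, three of them in one row and the other three in one column.
\end{theorem}

\begin{proof}
By \cite[Theorem~1.1(a)]{Cad}, it is undecidable whether a simplicial map $f\colon Y\to S^2$ extends continuously to a given finite complex $X\supseteq Y$. By simplicial approximation we may take for $S^2$ the unit sphere of the $\ell_1$-norm in $\R^3$. Subdivide $X$ until the image of each simplex of $Y$ has Euclidean diameter at most $\frac16$. Since $\frac13\le\zeta^T\zeta\le1$ on $S^2$, we then have
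\begin{equation}\label{eqAcute}
f(i)^Tf(p)\ge\tfrac16
\end{equation}
whenever $p$ lies in a simplex of $Y$ with vertex $i$.

Attach $Y\times[0,1]$ to $X$ along $Y\times\{0\}$, with the usual triangulation of prisms. Let $v=(v',v'')\in[-1,1]^3\times[-1,1]^3$. Give each vertex $(i,1)$ the polynomial $12f(i)^Tv'$, and give all other vertices the polynomial $12\,v'^Tv''$. The underlying scheme is $1,v'_1,v'_2,v'_3,\sum_jv_j''v_j'$. Apply Lemmas~\ref{lmBox} and~\ref{lmMatrix}. In the latter, put each $v'_j$ on the first arc of its path and each $v''_j$ on the last one. Then the $v'_j$ lie in one column and the $v''_j$ lie in one row.

Suppose that $f$ has an extension $F\colon X\to S^2$. Extend it further by $F(p,t)=f(p)$ on $Y\times[0,1]$. By \eqref{eqAcute}, the pair $(F,F)$ is a strong solution, so the matrix is continuously AE regular.

Conversely, let $s$ be a rule with nonsingular realizations. Then $G(u,s(u))>0$ on $U$, because $G(0,v)=1$. Write $s\circ\iota=(g',g'')$. All our polynomials vanish for $v'=0$, so $g'$ has no zero by Lemma~\ref{lmBox}(b). By the same lemma, for $p$ in a simplex of $Y$, some vertex $i$ of this simplex satisfies $f(i)^Tg'(p,1)>0$. In view of \eqref{eqAcute}, the segment from $f(p)$ to $g'(p,1)$ avoids $0$. Thus $f$ is homotopic in $\R^3\setminus\{0\}$ to $g'(\cdot,1)$, and hence to $g'(\cdot,0)$, which extends to $X$. The homotopy extension property and radial projection give an extension of $f$.
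\end{proof}

We leave three questions open.
\begin{itemize}
\item For exactly which patterns of existential entries is continuous AE regularity decidable? An interesting case is a $3\times3$ block.
\item What is the computational complexity of the problem for two and for three existential entries? Our algorithm comes with no useful bound on its running time.
\item Is Theorem~\ref{thmStable} true for Hurwitz stability with fewer than four existential entries?
\end{itemize}

\section{Conclusion}

We studied the version of AE regularity that preserves continuous dependence of solutions on the data, and we found the exact number of existential entries at which it becomes undecidable. With three entries the sets of feasible controls have abelian fundamental groups, and the problem reduces to linear equations over the integers. With four entries a free group of rank two appears, and the problem encodes arbitrary Diophantine equations. Beyond three entries, any terminating test must therefore be incomplete or rely on additional structure, as the tests for AE M-matrices and AE H-matrices do.

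\begin{thebibliography}{99}

\bibitem{AAM} M.~Abrahamsen, A.~Adamaszek and T.~Miltzow. The art gallery problem is $\exists\mathbb R$-complete. \emph{J. ACM}, 69(1), 2022.

\bibitem{Bli} P.-A.~Bliman. An existence result for polynomial solutions of parameter-dependent LMIs. \emph{Systems Control Lett.}, 51:165--169, 2004.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BucSen} J.~R.~B\"uchi and S.~Senger. Definability in the existential theory of concatenation and undecidable extensions of this theory. \emph{Z. Math. Logik Grundlag. Math.}, 34:337--342, 1988.

\bibitem{Cad} M.~\v{C}adek, M.~Kr\v{c}\'al, J.~Matou\v{s}ek, L.~Vok\v{r}\'{\i}nek and U.~Wagner. Extendability of continuous maps is undecidable. \emph{Discrete Comput. Geom.}, 51:24--66, 2014. arXiv:1302.2370.

\bibitem{CioGar} L.~Ciobanu and A.~Garreta. Group equations with abelian predicates. arXiv:2204.13946, 2022.

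\bibitem{FefKol} C.~Fefferman and J.~Koll\'ar. Continuous linear combinations of polynomials. arXiv:1103.0964, 2011.

\bibitem{FraKrc} P.~Franek and M.~Kr\v{c}\'al. Robust satisfiability of systems of equations. arXiv:1402.0858, 2014.

\bibitem{Hla15} M.~Hlad\'{\i}k. AE solutions and AE solvability to general interval linear systems. \emph{Linear Algebra Appl.}, 465:221--238, 2015.

\bibitem{Hla17} M.~Hlad\'{\i}k. AE regularity of interval matrices. arXiv:1707.02102, 2017.

\bibitem{HorHlaCer} J.~Hor\'a\v{c}ek, M.~Hlad\'{\i}k and M.~\v{C}ern\'y. Interval linear algebra and computational complexity. arXiv:1602.00349, 2016.

\bibitem{Mat} Yu.~V.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{PolRoh} S.~Poljak and J.~Rohn. Checking robust nonsingularity is NP-hard. \emph{Math. Control Signals Syst.}, 6:1--9, 1993.

\bibitem{Roh} J.~Rohn. Forty necessary and sufficient conditions for regularity of interval matrices: a survey. \emph{Electron. J. Linear Algebra}, 18:500--512, 2009.

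\bibitem{RugSha} W.~J.~Rugh and J.~S.~Shamma. Research on gain scheduling. \emph{Automatica}, 36:1401--1425, 2000.

\bibitem{Sha} S.~P.~Shary. A new technique in systems analysis under interval uncertainty and ambiguity. \emph{Reliab. Comput.}, 8:321--418, 2002.

\bibitem{Tar} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{Val} L.~G.~Valiant. Completeness classes in algebra. In \emph{Proc. 11th ACM Symposium on Theory of Computing}, pages 249--261, 1979.

\end{thebibliography}

\end{document}
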